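\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\sat}{\operatorname{sat}_{\delta}}

\begin{document}
\title{A Short Proof of Input-to-State Stability of Reset-Integral Sliding Mode Control Under Gain-Dominated Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Zhang and Freidovich for a linear plant under combined reset control (RC) and saturated integral sliding-mode control (ISMC). The hypotheses are theirs: the reset loop has a quadratic Lyapunov function and a dwell time, the inputs are bounded, the matched disturbance has a bounded rate, and the sliding gain dominates the disturbances. Shifting the sliding variable by a low-pass average of the disturbances turns its dynamics into an unforced scalar equation, valid both inside and outside the boundary layer. One decay estimate for this equation replaces the separate analyses of reaching, invariance, and compensation error. The dissipation inequality and uniform ultimate boundedness (UUB) follow with the original constants, together with an explicit input-to-state stability (ISS) estimate for the same class of inputs.
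\end{abstract}

\section{Introduction}
\label{sec:intro}
A reset controller is a linear compensator whose state jumps when a triggering condition is met \cite{Clegg}. Lyapunov conditions for the stability of such loops are given in \cite{Beker,Nesic}. Integral sliding-mode control (ISMC) \cite{Utkin} adds to a given controller a term that counteracts matched disturbances, and its switching is commonly smoothed by a boundary layer \cite{SlotineSastry}.

Zhang and Freidovich \cite{ZF} combined the two designs. Their Theorem~1 states that the resulting RC-ISMC system is input-to-state stable (ISS) and uniformly ultimately bounded (UUB), under Assumptions~\ref{as:ref}--\ref{as:dwell} and the gain condition \eqref{eq:gain} below. Their proof, the only one we know of, rests on a corollary and three lemmas, and it follows a trajectory through successive phases. The sliding variable reaches the boundary layer, the layer is shown to be invariant, and a second differential equation, valid only in the layer, is solved for the compensation error. The Lyapunov inequality is integrated after this error has settled.

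The phases need not be separated. The sliding equation has one solution that never saturates, given by an explicit average of the disturbances, and every other solution approaches it because saturation is monotone. The ideas behind this observation are classical. The boundary layer is interpreted as a low-pass filter in \cite[Ch.~7]{SlotineLi}, low-pass filtering is used for disturbance estimation in ISMC in \cite{Utkin}, and comparison with one distinguished solution is the viewpoint of convergent dynamics \cite{Pavlov}. The Lyapunov function, and the use of Young's inequality that fixes the constants, are taken from \cite{ZF}. Under the hypotheses of \cite{ZF}, this note contributes the following:
\begin{itemize}
\item One change of variable bounds both the sliding variable and the compensation error for all $t\ge0$, with no reaching-time estimate, invariance argument, or differential equation for that error.
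\item One Lyapunov inequality, valid from $t=0$, then gives all of \cite[Theorem~1]{ZF} with unchanged constants. It also supplies the transient estimate in the definition of ISS \cite{Sontag,Hespanha}, which is not derived in \cite{ZF}.
\end{itemize}
No result of the cited works is used in the proofs.

Section~\ref{sec:prel} fixes the model and the hypotheses. Section~\ref{sec:main} states the lemma and the theorem, which are proved in the Appendix. Section~\ref{sec:case} evaluates the lemma on an example, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}
The setting is that of \cite{ZF}. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum over $t\ge0$. All signals are measurable.

\subsection{System Description}
The plant has state $x\in\mathbb R^n$, scalar input $u$, and scalar output $Cx$:
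\begin{equation}
\label{eq:plant}
\dot x=Ax+B(u+d)+w,\qquad u=u_{ff}+u_r+u_{sm}.
\end{equation}
Here $d$ and $w$ are the matched and unmatched disturbances, and $u$ is the sum of a feedforward, a reset, and a sliding-mode term. For a locally absolutely continuous state reference $r_s$, put
\[
e_s=r_s-x,\qquad e=Ce_s,\qquad q_r=\dot r_s-Ar_s-Bu_{ff}.
\]

\begin{assum}
\label{as:ref}
Almost everywhere, $\|r_s\|\le\bar r_0$, $\|\dot r_s\|\le\bar r_1$, $|u_{ff}|\le\Delta_f$, and $|\dot u_{ff}|\le\Delta_{f1}$.
\end{assum}

\begin{assum}
\label{as:w}
$\|w(t)\|\le\Delta_w$ for all $t\ge0$.
\end{assum}

\begin{assum}
\label{as:d}
$|d(t)|\le\Delta$ for all $t\ge0$, and $d$ is Lipschitz with constant $\Delta_1$.
\end{assum}

Inputs that satisfy these three assumptions are called \emph{admissible}. Assumption~\ref{as:ref} is used only through the bound $\|q_r\|_\infty\le\bar q_r:=\bar r_1+\|A\|\bar r_0+\|B\|\Delta_f$.

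\subsection{Reset Control System}
The reset controller has state $x_r\in\mathbb R^{n_r}$, output $u_r=C_Rx_r+D_Re$, and dynamics
\begin{equation}
\label{eq:reset}
\begin{cases}
\dot x_r=A_Rx_r+B_Re, & \zeta^\top M\zeta\ge0,\\
x_r^+=A_\rho x_r, & \zeta^\top M\zeta\le0,
\end{cases}
\end{equation}
where $\zeta=[x_r^\top,\,e]^\top$, $M=M^\top$, and $A_\rho=\operatorname{diag}(\gamma,I_{n_r-1})$ with $|\gamma|<1$. Let $\chi=[e_s^\top,\,x_r^\top]^\top$, and let $\mathcal F$ and $\mathcal J$ be the sets of $\chi$ on which $\zeta^\top M\zeta\ge0$ and $\zeta^\top M\zeta\le0$, respectively. The matrices of the reset loop are
\[
A_\chi=\begin{bmatrix}A-BD_RC&-BC_R\\ B_RC&A_R\end{bmatrix},\quad
E_r=\begin{bmatrix}I_n\\0\end{bmatrix},\quad
B_c=\begin{bmatrix}-B\\0\end{bmatrix},\quad
A_{\chi,\rho}=\begin{bmatrix}I_n&0\\0&A_\rho\end{bmatrix}.
\]

\begin{assum}
\label{as:P}
For some $P=P^\top>0$ and $\lambda_0>0$,
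\begin{align}
2\chi^\top PA_\chi\chi&\le-\lambda_0\,\chi^\top P\chi, &&\chi\in\mathcal F,\label{eq:Pflow}\\
\chi^\top A_{\chi,\rho}^\top PA_{\chi,\rho}\chi&\le\chi^\top P\chi, &&\chi\in\mathcal J.\label{eq:Pjump}
\end{align}
\end{assum}

\section{Input-to-State Stability Analysis of the RC-ISMC System}
\label{sec:main}
We first close the loop, then estimate the sliding variable, and finally state the theorem.

\subsection{Integral Sliding Mode Control}
Fix $\delta>0$ and a row vector $C_m$ with $G=C_mB\ne0$. Let $\sat(s)$ be $s/\delta$ clipped to $[-1,1]$, where clipping a number to an interval means taking the nearest point of that interval. The ISMC law is
\begin{equation}
\label{eq:ismc}
u_{sm}=G^{-1}\rho\,\sat(s),\qquad s=C_me_s+z,\qquad
\dot z=-C_m\bigl[\dot r_s-Ax-B(u_r+u_{ff})\bigr],
\end{equation}
with gain
\begin{equation}
\label{eq:gain}
\rho=|G|\Delta+\|C_m\|\Delta_w+\eta,\qquad\eta>0.
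\end{equation}
We abbreviate
\begin{equation}
\label{eq:abbr}
\kappa=\frac{\rho}{\delta},\qquad p=Gd+C_mw,\qquad v=u_{sm}+d,\qquad
\bar v_\delta=\frac{\Delta_1}{\kappa}+\frac{\|C_m\|\Delta_w}{|G|}.
\end{equation}
The signal $v$ is the compensation error. By \eqref{eq:gain}, admissible inputs satisfy $\|p\|_\infty\le\rho-\eta$.

\subsection{Closed-Loop RC-ISMC System}
From \eqref{eq:plant},
\[
\dot e_s=\bigl[\dot r_s-Ax-B(u_r+u_{ff})\bigr]-Bv-w .
\]
The bracket equals $Ae_s-Bu_r+q_r$, and $\dot z$ cancels its contribution to $\dot s$, so that $\dot s=-Gv-C_mw$. A reset acts on $x_r$ alone. The signals $x$, $z$, and $r_s$ are integrals of locally integrable functions, so $e_s$ and $s$ do not jump. With $\xi_e=[\chi^\top,\,s]^\top$, we obtain the system $\mathcal H_{\mathrm{int}}$ of \cite{ZF}:
\begin{equation}
\label{eq:H}
\begin{cases}
\dot\chi=A_\chi\chi+E_rq_r-E_rw+B_cv,\quad \dot s=-\rho\,\sat(s)-p, & \chi\in\mathcal F,\\
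\chi^+=A_{\chi,\rho}\chi,\quad s^+=s, & \chi\in\mathcal J.
\end{cases}
\end{equation}

\begin{assum}
\label{as:dwell}
Consecutive resets are at least $\tau_{\min}>0$ apart.
\end{assum}

As in \cite{ZF}, solutions are considered on $[0,\infty)$. Between resets they are locally absolutely continuous and obey the first line of \eqref{eq:H}. Relations involving time derivatives are understood almost everywhere. We write $t^*=\inf\{t\ge0:|s(t)|\le\delta\}$.

\subsection{Convergence of the Sliding Variable}
The following lemma is the only auxiliary result needed.

\begin{lem}
\label{lem:s}
Let Assumptions~\ref{as:ref}--\ref{as:d} and \ref{as:dwell} and the gain condition \eqref{eq:gain} hold. If $0<\mu\le\kappa$ and $\mu|s(0)|\le\eta$, then a solution of \eqref{eq:H} satisfies, for all $t\ge0$,
\begin{align}
|s(t)|&\le\|p\|_\infty/\kappa+|s(0)|\,e^{-\mu t},\label{eq:sbound}\\
|v(t)|&\le\bar v_\delta+\bigl(\Delta+\kappa|s(0)|/|G|\bigr)e^{-\mu t}.\label{eq:vbound}
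\end{align}
\end{lem}
\begin{proof}
See Appendix~A.
\end{proof}

\subsection{Lyapunov Stability Analysis}
Put $a_E=4\|E_r^\top PE_r\|/\lambda_0$ and $a_B=4\|B_c^\top PB_c\|/\lambda_0$. In this notation, the constants of \cite{ZF} are
\begin{equation}
\label{eq:const}
\begin{gathered}
\alpha=\min(\lambda_0/4,\,\kappa),\qquad \lambda^*=\min(\lambda_{\min}(P),\,1/2),\\
c_q=a_E\bar q_r^2,\qquad c_w=a_E\Delta_w^2,\qquad c_{\mathrm{coup},\epsilon}=a_B(\bar v_\delta+\epsilon)^2,\\
c_s=\bigl(G^2\Delta^2+\|C_m\|^2\Delta_w^2\bigr)/\kappa,\qquad
c_{\mathrm{total}}=c_q+c_w+a_B\bar v_\delta^2+c_s.
\end{gathered}
\end{equation}
The next statement is \cite[Theorem~1]{ZF}, with the ISS and UUB conclusions written out.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:ref}--\ref{as:dwell} and the gain condition \eqref{eq:gain} hold, and let $V(\xi_e)=\chi^\top P\chi+s^2/2$. Every solution of \eqref{eq:H} has the following properties.
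\begin{enumerate}[label=(\roman*)]
\item \textit{Flows:} For each $\epsilon>0$ there is a finite $T_\epsilon\ge t^*$ such that, along flows with $t\ge T_\epsilon$,
\begin{equation}
\label{eq:flow}
\dot V\le-\alpha V+c_q+c_w+c_{\mathrm{coup},\epsilon}+c_s.
\end{equation}
\item \textit{Jumps:} $V(\xi_e^+)\le V(\xi_e)$ whenever $\chi\in\mathcal J$.
\item \textit{ISS:} Let $R=\|\xi_e(0)\|$ and $\mu(R)=\min(\alpha/4,\,\eta/R)$, with $\mu(0)=\alpha/4$. There is a constant $K$, the same for all solutions and all admissible inputs, such that
\begin{equation}
\label{eq:iss}
\|\xi_e(t)\|\le KRe^{-\mu(R)t}+K\bigl(\|q_r\|_\infty+\|w\|_\infty+\|d\|_\infty\bigr),\qquad t\ge0.
\end{equation}
\item \textit{UUB:} Uniformly over admissible inputs and bounded sets of initial states,
\begin{equation}
\label{eq:uub}
\limsup_{t\to\infty}\|\xi_e(t)\|\le\sqrt{\frac{c_{\mathrm{total}}}{\alpha\lambda^*}}.
\end{equation}
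\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{rem}
The rate $\mu(R)$ is positive, continuous, and nonincreasing in $R$. Hence $(R,t)\mapsto KRe^{-\mu(R)t}$ is of class $\mathcal{KL}$, and \eqref{eq:iss} is an ISS estimate with linear gain. When $q_r$, $w$, and $d$ vanish, it gives global asymptotic stability.
\end{rem}

\begin{rem}
Both here and in \cite{ZF}, the theorem concerns admissible inputs only. Some amplitude restriction is unavoidable: if $w=0$ and $d$ is constant with $Gd>\rho$, then $\dot s\le\rho-Gd<0$ and $s$ is unbounded. ISS under such a threshold is studied in \cite{Chaillet}.
\end{rem}

\section{Case Study: Evaluation of the Estimates}
\label{sec:case}
The mass-spring-damper example of \cite{ZF} has $G=1$, $\|C_m\|=\sqrt5$, $\Delta_w=0.5$, $\rho=6.5$, $\delta=0.01$, and $d(t)=3\sin4t+2\cos10t$. We take $\Delta=5$ and $\Delta_1=32$, so that $\kappa=650$, $\eta\approx0.382$, and $\bar v_\delta<1.168$. For the usual ISMC initialization $s(0)=0$, Lemma~\ref{lem:s} applies with $\mu=\kappa$ and gives
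\[
|s(t)|\le0.00942,\qquad |v(t)|\le1.168+5e^{-650t}.
\]
For the value $s(0)=0.8$ used in \cite{ZF}, it applies with $\mu=0.47$ and gives
\[
|s(t)|\le0.00942+0.8e^{-0.47t},\qquad |v(t)|\le1.168+525e^{-0.47t}.
\]
The exponential form is convenient for the proof but conservative. Inequality \eqref{eq:sector} of Appendix~A, used directly, gives $|s(t)|\le\delta$ for all $t\ge|s(0)|/\eta\approx2.09$\,s. The reaching-time bound of \cite{ZF} is about $2.07$\,s.

\section{Conclusion}
\label{sec:conc}
The stability theorem of \cite{ZF} has been proved, with its original hypotheses and constants, from one unforced scalar equation and one Lyapunov inequality. Both hold from the initial instant, so they also give the ISS transient estimate for admissible inputs. The ultimate bound is the same as in \cite{ZF} and is equally conservative. The argument still requires full-state feedback and a gain that dominates the disturbances. It does not use the form of $A_\rho$, so it applies unchanged to several reset states whenever Assumptions~\ref{as:P} and~\ref{as:dwell} hold.

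\appendix
\subsection{Proof of Lemma \ref{lem:s}}
\begin{proof}
\textit{Step 1: The averaged disturbance.}
Let
\[
m(t)=\int_0^t\kappa e^{-\kappa\tau}p(t-\tau)\,\mathrm d\tau,
\qquad\text{so that}\qquad \dot m=\kappa(p-m),\quad m(0)=0.
\]
The weight $\kappa e^{-\kappa\tau}$ on $[0,\infty)$ has mass $1$ and mean $1/\kappa$. Therefore $|m|\le\|p\|_\infty\le\rho-\eta$ and, because $|Gd(t)-p(t-\tau)|\le|G|\Delta_1\tau+\|C_m\|\Delta_w$,
\begin{equation}
\label{eq:lag}
\begin{aligned}
|Gd(t)-m(t)|&=\Bigl|e^{-\kappa t}Gd(t)+\int_0^t\kappa e^{-\kappa\tau}\bigl(Gd(t)-p(t-\tau)\bigr)\mathrm d\tau\Bigr|\\
&\le|G|\bigl(\Delta e^{-\kappa t}+\bar v_\delta\bigr).
\end{aligned}
\end{equation}

\textit{Step 2: The unforced equation.}
The shifted variable $\tilde s=s+m/\kappa$ does not jump, starts at $s(0)$, and by \eqref{eq:H} satisfies
\[
\dot{\tilde s}=-g,\qquad g:=\rho\,\sat(s)+m.
\]
Since $\rho\,\sat(s)$ is $\kappa s$ clipped to $[-\rho,\rho]$, the number $g$ is $\kappa\tilde s$ clipped to $[m-\rho,\,m+\rho]$. This interval contains $[-\eta,\eta]$, so
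\begin{equation}
\label{eq:sector}
g\tilde s\ge0,\qquad \min(\kappa|\tilde s|,\,\eta)\le|g|\le\kappa|\tilde s|.
\end{equation}
The first inequality shows that $|\tilde s|$ is nonincreasing. Hence $\mu|\tilde s|\le\mu|s(0)|\le\eta$, which together with $\mu\le\kappa$ and \eqref{eq:sector} gives $|g|\ge\mu|\tilde s|$. Thus $\frac{\mathrm d}{\mathrm dt}\tilde s^2=-2|g||\tilde s|\le-2\mu\tilde s^2$, and
\[
|\tilde s(t)|\le|s(0)|\,e^{-\mu t}.
\]
Now $s=\tilde s-m/\kappa$ gives \eqref{eq:sbound}, while $Gv=g+(Gd-m)$ with \eqref{eq:lag} and \eqref{eq:sector} gives \eqref{eq:vbound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textit{Step 1: An inequality valid from $t=0$.}
Apply Young's inequality $2\chi^\top Pf\le\frac{\lambda_0}{4}\chi^\top P\chi+\frac4{\lambda_0}f^\top Pf$ to $f=E_rq_r$, $-E_rw$, and $B_cv$, and use $-sp\le\kappa s^2/2+p^2/(2\kappa)$. Along flows, \eqref{eq:Pflow} and \eqref{eq:H} then give
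\begin{equation}
\label{eq:master}
\dot V\le-\frac{\lambda_0}{4}\chi^\top P\chi-\frac{\kappa s^2}{2}+h\le-\alpha V+h,
\end{equation}
where
\[
h=a_E\bigl(\|q_r\|^2+\|w\|^2\bigr)+a_Bv^2+\frac{p^2}{2\kappa}+s\bigl(\kappa s-\rho\,\sat(s)\bigr).
\]
The last term of $h$ is at most $\kappa s^2$, and it vanishes when $|s|\le\delta$.

Property (ii) is \eqref{eq:Pjump} together with $s^+=s$. Writing $V(t)=V(\xi_e(t))$, we see that $e^{\alpha t}V(t)-\int_0^te^{\alpha\tau}h(\tau)\,\mathrm d\tau$ increases neither along flows nor at resets. A bounded interval contains finitely many resets, so
\begin{equation}
\label{eq:int}
\lambda^*\|\xi_e(t)\|^2\le V(t)\le e^{-\alpha(t-T)}V(T)+\int_T^te^{-\alpha(t-\tau)}h(\tau)\,\mathrm d\tau,\qquad0\le T\le t.
\end{equation}
It remains to bound $h$. Lemma~\ref{lem:s} applies with $\mu=\mu(R)$, because $\alpha\le\kappa$ and $|s(0)|\le R$.

\textit{Step 2: Property (iii).}
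Let $N=\|q_r\|_\infty+\|w\|_\infty+\|d\|_\infty$. We have $|v|\le\kappa|s|/|G|+N$ and $\|p\|_\infty\le(|G|+\|C_m\|)N$. Hence \eqref{eq:sbound} gives $h(t)\le K_0(R^2e^{-2\mu t}+N^2)$ almost everywhere, where $K_0$ depends only on $a_E$, $a_B$, $\kappa$, $G$, and $C_m$. Since $2\mu\le\alpha/2$, we have $\int_0^te^{-\alpha(t-\tau)}e^{-2\mu\tau}\,\mathrm d\tau\le(2/\alpha)e^{-2\mu t}$. So \eqref{eq:int} with $T=0$ yields
\begin{equation}
\label{eq:Viss}
\lambda^*\|\xi_e(t)\|^2\le V(t)\le\Bigl(\|P\|+\frac12+\frac{2K_0}{\alpha}\Bigr)R^2e^{-2\mu t}+\frac{K_0}{\alpha}N^2.
\end{equation}
Taking square roots proves \eqref{eq:iss}.

\textit{Step 3: Properties (i) and (iv).}
Define $T_\epsilon\ge0$ by
\[
(\rho+\kappa R)\,e^{-\mu T_\epsilon}=\min(\eta,\,|G|\epsilon),
\]
and let $t\ge T_\epsilon$. Since $\|p\|_\infty\le\rho-\eta$ and $|G|\Delta\le\rho$, Lemma~\ref{lem:s} gives $|s(t)|\le\rho/\kappa=\delta$ and $|v(t)|\le\bar v_\delta+\epsilon$. In particular, $T_\epsilon\ge t^*$. Also $p^2\le2G^2\Delta^2+2\|C_m\|^2\Delta_w^2=2\kappa c_s$. Thus $h\le c_q+c_w+c_{\mathrm{coup},\epsilon}+c_s$ almost everywhere on $[T_\epsilon,\infty)$, and \eqref{eq:master} gives \eqref{eq:flow}. By \eqref{eq:int} with $T=T_\epsilon$,
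\[
\lambda^*\|\xi_e(t)\|^2\le e^{-\alpha(t-T_\epsilon)}V(T_\epsilon)+(c_q+c_w+c_{\mathrm{coup},\epsilon}+c_s)/\alpha.
\]
For fixed $\epsilon$, admissible inputs, and $R$ in a bounded set, $T_\epsilon$ is uniformly bounded by its definition, and so is $V(T_\epsilon)$ by \eqref{eq:Viss}. Letting $t\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:uub} with the stated uniformity.
\end{proof}

\end{document}
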